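\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{Sharp limits of least squares average sampling\\ for band-limited stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares (canonical dual frame) expansion of a wide sense stationary process band-limited to $[-\pi,\pi]$ in terms of local averages. The average functions are nonnegative, have supports of bounded length, and have frame bounds $A<B$. Put $\gamma=\frac1\pi\arcsin\frac{B-A}{B+A}$. We prove that the symmetric partial sums converge to the process in mean square for all systems with a given ratio $B/A$ if and only if the spectral mass within distance $s$ of $\pm\pi$ is $o(s^{2\gamma})$. The condition is necessary even for translates of one box function along an arbitrarily dense separated sequence. In particular, a square integrable autocovariance guarantees mean square convergence exactly when $B/A\le3+2\sqrt2$, and the oversampling theorem of Fa\"y and Kang, which allows any dual frame, is false as stated. We also find the sharp worst case condition for almost sure convergence, decay rate of the dual frame, and range of $L^q$ invertibility of the frame operator.
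\end{abstract}

\begin{keyword}
average sampling \sep stationary process \sep canonical dual frame \sep condition number
\MSC[2020] 42C15 \sep 94A20 \sep 60G10
\end{keyword}

\end{frontmatter}

\section{Introduction}

Every function $f$ in the Paley--Wiener space $PW_\pi$ is the sum of its cardinal series,
\[
 f(t)=\sum_{n\in\mathbb Z}f(n)\sinc(t-n),\qquad \sinc t=\frac{\sin\pi t}{\pi t}.
\]
Balakrishnan \cite{Bal} and Lloyd \cite{Llo} carried this formula over to stationary processes, and Gaposhkin \cite{Gap} found a criterion for its almost sure convergence. Irregular point samples of processes were treated by Houdr\'e \cite{Hou} and by Boche and M\"onich \cite{BM}.

In average sampling the data are the numbers $\langle f,u_n\rangle$, where
\begin{equation}\label{avg}
 u_n\ge0,\qquad \int u_n=1,\qquad \supp u_n\subset[t_n-\delta/2,\,t_n+\delta/2].
\end{equation}
Gr\"ochenig \cite{Gro92} showed that if
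\begin{equation}\label{gap}
 0<t_{n+1}-t_n\le\delta<1/(\sqrt2\pi),
\end{equation}
then there is an average sampling expansion (ASE)
\begin{equation}\label{ase}
 f(t)=\sum_{n\in\mathbb Z}\langle f,u_n\rangle r_n(t),\qquad f\in PW_\pi .
\end{equation}
Song, Sun, Zhou and Hou \cite{SSZH} proved that, for relatively separated $t_n$, the ASE holds in mean square for a band-limited stationary process $X$ whose autocovariance decays like
\begin{equation}\label{decay}
 R_X(t)=O(|t|^{-\eta})
\end{equation}
with $\eta>1$. Fa\"y and Kang \cite[Theorem 3.1]{FK} state that neither separation nor decay is needed. According to their theorem, \eqref{avg}, \eqref{gap} and $R_X\in PW_\pi$ imply mean square convergence for any frame $\{r_n\}$ satisfying \eqref{ase}.

In this paper we determine how much of the decay hypothesis can be removed when $\{r_n\}$ is the canonical dual frame, which is the one given by least squares. The answer depends on the frame bounds $A<B$ of the averages through
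\[
 \gamma=\frac1\pi\arcsin\frac{B-A}{B+A}\in(0,1/2).
\]
For a fixed ratio $B/A$, mean square convergence is guaranteed if and only if the spectral mass within distance $s$ of $\pm\pi$ is $o(s^{2\gamma})$. Almost sure convergence at each $t$, for all processes with a given spectral measure, is guaranteed if and only if $(\pi-|\lambda|)^{-2\gamma}$ is integrable for that measure. Hence \eqref{decay} suffices precisely when $\eta>2\gamma$. The hypothesis $R_X\in PW_\pi$ suffices for mean square convergence precisely when $B/A\le3+2\sqrt2$, and for almost sure convergence precisely when $B/A<3+2\sqrt2$.

Our extremal systems satisfy \eqref{gap} with $\delta$ as small as we please. Thus no amount of oversampling makes an exponent $\eta<1$ sufficient for all systems, whereas $\eta=1$ is always sufficient. Taking $1/2<\eta<1$ disproves \cite[Theorem 3.1]{FK} as stated. The gap in its proof is the passage from absolute convergence of two iterated sums to absolute convergence of the double series. Our examples concern the canonical dual frame, and not the frame produced by Gr\"ochenig's iteration. We also show that under \eqref{gap} suitably weighted least squares does converge whenever $R_X\in PW_\pi$, both in mean square and almost surely.

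The positive results rest on a deterministic estimate: the energy of the sequence $r_n(t)$ at distance at least $T$ from $t$ is $O(T^{2\gamma-1})$. The same argument shows that the frame operator is invertible in $L^q$ for $\gamma<1/q<1-\gamma$. Both statements are sharp. The theory of localized frames \cite{Gro04} gives neither, because $\sinc$ is not integrable. Shneiberg's theorem \cite{Shn} gives invertibility for $q$ near $2$ without identifying the range. The closest results we know are the $L^q$ version of Kadec's theorem by Lyubarskii and Seip \cite{LS}, for point samples at the critical density, and the $L^q$ bounds for orthogonal polynomials and Krein systems in \cite{AAD,Ale}.

Several ideas in the proofs are borrowed. Analytic weights with values in a sector go back to Helson and Szeg\H{o} \cite{HS}, and we pass from weighted $L^2$ to $L^q$ in the manner of Rubio de Francia \cite{RdF}. Dyadic splitting of the spectrum is standard in almost sure convergence, cf.\ \cite{Gap}. Our example imitates the phase jump of Levinson's sequences $n+c\operatorname{sgn}n$ \cite{Lev}. Topological constructions of equal weight quadratures are known from spherical designs \cite{BRV}. We note also that $1-2\gamma=\frac4\pi\arctan\sqrt{A/B}$ coincides with the H\"older exponent of Piccinini and Spagnolo \cite{PS} for isotropic elliptic equations in the plane.

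Section \ref{notation} fixes the notation. Section \ref{dual} contains the deterministic estimates, and Section \ref{conv} applies them to processes. The extremal systems are built in Section \ref{example}. Section \ref{error} gives the exact order of the truncation error and the thresholds stated above.

\section{Notations and definitions}\label{notation}

We write $\hat f(\xi)=\int f(t)e^{-it\xi}dt$ and $\langle f,g\rangle=\int f\bar g$. The space $PW_\pi$ consists of the continuous $f\in L^2(\mathbb R)$ with $\supp\hat f\subset[-\pi,\pi]$, and $\mathcal Pf=\sinc*f$ is the projection onto it.

A \emph{sampling system} with bounds $0<A<B$ consists of an increasing sequence $t_n$ tending to $\pm\infty$ as $n\to\pm\infty$, functions $u_n$ satisfying \eqref{avg} for some $\delta>0$, and weights $w_n>0$, such that
\begin{equation}\label{frame}
 A\|f\|_2^2\le\sum_nw_n|\langle f,u_n\rangle|^2\le B\|f\|_2^2,\qquad f\in PW_\pi .
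\end{equation}
We do not assume \eqref{gap}. The system is \emph{unweighted} if all $w_n=1$. Throughout,
\[
 \kappa=\frac{B-A}{B+A}=\sin\pi\gamma=\cos\frac{\pi\alpha}2,\qquad \alpha=1-2\gamma\in(0,1).
\]
The frame operator on $PW_\pi$ and the least squares reconstruction functions are
\[
 Sf=\sum_nw_n\langle f,u_n\rangle\mathcal Pu_n,\qquad r_n=w_nS^{-1}\mathcal Pu_n .
\]
They satisfy \eqref{ase}. For an unweighted system, $\{r_n\}$ is the canonical dual frame of $\{\mathcal Pu_n\}$. The function $K_t=S^{-1}\sinc(\cdot-t)$ is real, and
\[
 \|K_t\|_2\le1/A,\qquad r_n(t)=w_n\langle K_t,u_n\rangle .
\]

By a \emph{process} we mean a measurable, centered, wide sense stationary process $X(t)=\int_{[-\pi,\pi]}e^{it\lambda}dy(\lambda)$. Its spectral measure $F$ is any finite measure on $[-\pi,\pi]$, and $R_X(t)=\int e^{it\lambda}dF(\lambda)$. Thus $R_X\in PW_\pi$ means that $F$ has a density in $L^2$. We put $\|Z\|_E=(E|Z|^2)^{1/2}$ and
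\[
 \Delta(s)=F\{\lambda:\pi-|\lambda|\le s\},\qquad
 X_T(t)=\sum_{|t_n|\le T}\langle X,u_n\rangle r_n(t).
\]
The ASE \emph{converges} at $t$ if $X_T(t)\to X(t)$ as $T\to\infty$.

Until the end of Section \ref{conv}, constants depend only on $A,B,\delta$, on fixed auxiliary functions, and on the exponent $q$ when there is one. Let
\[
 f^*(x)=\int|f(y)|(1+|x-y|)^{-4}dy .
\]
Then $f^*(x)\le(1+|x-y|)^4f^*(y)$, and $|\Phi*f|+(\Phi*f)^*\le Cf^*$ for a fixed Schwartz function $\Phi$. In particular $|f|\le Cf^*$ for $f\in PW_\pi$. Call a positive function $V$ \emph{moderate} if $V(x)\le(1+|x-y|)^2V(y)$ for all $x,y$. For such $V$, Young's inequality gives
\begin{equation}\label{young}
 \int V(f^*)^2\le C\int V|f|^2 .
\end{equation}
Testing \eqref{frame} on $\sinc((\cdot-x)/(2+\delta))$ shows that $\sum_{|t_n-x|\le1}w_n\le C$. Therefore, for $V\ge0$,
\begin{equation}\label{mass}
 \sum_nw_nV(t_n)\le CC_1\int V\quad\text{if } V(x)\le C_1V(y)\text{ whenever }|x-y|\le1 .
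\end{equation}

\section{Decay of the reconstruction functions}\label{dual}

We would like to insert a weight into \eqref{frame}, but multiplication by a weight does not preserve $PW_\pi$. An analytic weight, however, moves the spectrum in one direction only. So we apply it to the part of $f$ whose spectrum stays away from $+\pi$.

\begin{lemma}\label{key}
Let $m$ be holomorphic with positive real part near the closed upper half-plane, and bounded on that half-plane. Suppose that $|m|$ and $\rho$ are moderate on $\mathbb R$ and that $|m'|\le\rho\le|m|$ there. Let $f\in PW_\pi$ be real, and put $m_n=m(t_n)$ and $D=\int\rho f^2$. Then there are numbers $k_n$ with $2\re k_n=\langle f,u_n\rangle$, and $G\in PW_\pi$ with $|G|\le C|m|f^*$, such that
\begin{align}
 \sum_nw_n(\re m_n-\kappa|m_n|)|k_n|^2&\le|\langle G,Sf\rangle|+CD,\label{keya}\\
 \int|m|f^2&\le C\sum_nw_n|m_n||k_n|^2+CD.\label{keyb}
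\end{align}
The constants do not depend on $m$, $\rho$ or $f$.
\end{lemma}

\begin{proof}
Fix a Schwartz function $\varphi$ such that $\hat\varphi$ is real, vanishes on $[1,\infty)$, and satisfies $\hat\varphi(\xi)^2+\hat\varphi(-\xi)^2=1$ on $[-\pi,\pi]$. Put $k=\varphi*\varphi*f$ and $k_n=\langle k,u_n\rangle$. Then $f=k+\bar k$ and $\supp\hat k\subset[-\pi,1]$. Fix also a Schwartz function $\psi$ with $\hat\psi=1$ on $[-\pi,1]$ and $\hat\psi=0$ on $[\pi,\infty)$. Let
\[
 \mu=\sqrt m,\qquad g=\psi*(\mu k),\qquad G=\psi*(mk).
\]
The function $e^{i\pi x}k(x)$ belongs to the Hardy space $H^2$ of the upper half-plane, and $\mu,m\in H^\infty$. Hence $\mu k$ and $mk$ have spectrum in $[-\pi,\infty)$, and $g,G\in PW_\pi$.

The hypotheses give
\begin{equation}\label{lip}
\begin{split}
 |m(y)-m(x)|&\le(1+|x-y|)^3\rho(x),\\
 |\mu(y)-\mu(x)|&\le(1+|x-y|)^4\rho(x)/|\mu(x)|.
\end{split}
\end{equation}
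As $\psi*k=k$, it follows that
\begin{align*}
 g&=\mu k+O(\rho f^*/|\mu|),& \langle g,u_n\rangle&=\mu(t_n)k_n+O\big((\rho f^*/|\mu|)(t_n)\big),\\
 G&=mk+O(\rho f^*),& \langle G,u_n\rangle&=m_nk_n+O\big((\rho f^*)(t_n)\big).
\end{align*}
Also $|k|\le Cf^*$ and $|k_n|\le Cf^*(t_n)$. Since $\rho\le|m|$, we get $|G|\le C|m|f^*$. Substituting these formulas in any of the quadratic expressions below produces a pointwise error $O(\rho(f^*)^2)$. By \eqref{young} and \eqref{mass}, its integral and its weighted sum over the $t_n$ are both $O(D)$.

The lower bound in \eqref{frame}, applied to $g$, now gives \eqref{keyb}, because $|k|\ge|f|/2$.

Next we claim that
\begin{equation}\label{garding}
 \re\int g^2\ge-CD .
\end{equation}
Write $\check\Phi(x)=\Phi(-x)$. For a Schwartz function $\Phi$, \eqref{lip} gives $m(\Phi*f)=\Phi*(mf)+O(\rho f^*)$, so
\[
 \int m(\Phi*f)^2=\int mf\,(\check\Phi*\Phi*f)+O(D).
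\]
The choices $\Phi=\varphi*\varphi$ and $\Phi=\varphi*\check\varphi$ give the same $\check\Phi*\Phi$. Thus $\int mk^2=\int mv^2+O(D)$, where $v=\varphi*\check\varphi*f$ is real. Since $\re m>0$ and $\int g^2=\int mk^2+O(D)$, the claim follows.

Apply the lower bound in \eqref{frame} to $\re g$ and the upper bound to $\im g$. With $z_n=\langle g,u_n\rangle$ we obtain
\begin{align*}
 \re\int g^2=\|\re g\|_2^2-\|\im g\|_2^2
 &\le\sum_nw_n\Big(\frac{(\re z_n)^2}A-\frac{(\im z_n)^2}B\Big)\\
 &=\frac{A+B}{2AB}\sum_nw_n\big(\kappa|z_n|^2+\re(z_n^2)\big).
\end{align*}
By \eqref{garding},
\[
 \sum_nw_n\big(\kappa|m_n||k_n|^2+\re(m_nk_n^2)\big)\ge-CD .
\]
On the other hand, $\langle G,Sf\rangle=\sum w_n\langle G,u_n\rangle(k_n+\bar k_n)$, so
\[
 \re\langle G,Sf\rangle=\sum_nw_n\big(|k_n|^2\re m_n+\re(m_nk_n^2)\big)+O(D).
\]
Subtracting gives \eqref{keya}.
\end{proof}

\begin{theorem}\label{tail}
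For every sampling system, every $t\in\mathbb R$ and every $T\ge1$,
\begin{equation}\label{taileq}
 \sum_{|t_n-t|\ge T}\frac{r_n(t)^2}{w_n}\le CT^{2\gamma-1},\qquad
 \sum_{|t_n-t|\le T}|r_n(t)|\le CT^\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Translating the system, we may assume $t=0$. We use Lemma \ref{key} with
\[
 f=K_0,\qquad m(z)=\Big(\frac{1-iz}{1-iz/T}\Big)^\alpha,\qquad\rho=1 .
\]
On $\mathbb R$ the function $|m|$ is moderate, and $|m'(x)|\le|m(x)|/|1-ix|\le1\le|m(x)|$. Here $\langle G,Sf\rangle=G(0)$, so the right side of \eqref{keya} is at most $Cf^*(0)+C\|f\|_2^2\le C$.

We have $|\arg m(x)|=\alpha(\arctan|x|-\arctan(|x|/T))<\pi\alpha/2$. Hence every term on the left of \eqref{keya} is nonnegative. For $|x|\ge T$ we have $|\arg m(x)|\le\pi\alpha/4$ and $|m(x)|\ge(T/2)^\alpha$, so $\re m-\kappa|m|\ge cT^\alpha$. As $|r_n(0)|\le2w_n|k_n|$, the first estimate follows.

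By Cauchy--Schwarz, the terms with $2^j\le|t_n|<2^{j+1}$, $j\ge0$, contribute at most $C2^{j/2}2^{-j\alpha/2}=C2^{j\gamma}$ to $\sum|r_n(0)|$. Those with $|t_n|<1$ contribute at most $C$. This gives the second estimate.
\end{proof}

\begin{theorem}\label{Lq}
For every sampling system and $\gamma<1/q<1-\gamma$, the operators $S\mathcal P$ and $S^{-1}\mathcal P$ are bounded on $L^q(\mathbb R)$. Thus $S$ is an isomorphism of the Paley--Wiener space $\mathcal PL^q(\mathbb R)$.
\end{theorem}

\begin{proof}
The projection $\mathcal P$ is bounded on $L^q$ for $1<q<\infty$, and $|\langle Sf,g\rangle|\le C\int f^*g^*$ on $PW_\pi$ by \eqref{mass}. So $S\mathcal P$ is bounded. By self-adjointness it remains to prove $\|f\|_q\le C\|Sf\|_q$ for $2<q<1/\gamma$ and real nonzero $f\in PW_\pi$.

Choose $\beta$ with $1-2/q<\beta<\alpha$. Then $H=(f^*)^{(q-2)/\beta}$ lies in $L^r$, where $r=q\beta/(q-2)>1$. For $L\ge1$ put
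\[
 h(z)=\frac i\pi\int\frac{H(y)\,dy}{z+iL-y},\qquad m=h^\beta,\qquad\rho=|m|/L .
\]
The function $h$ has positive real part for $\im z>-L$ and is bounded for $\im z\ge0$. The Schwarz--Pick lemma gives $|h'(x)|\le|h(x)|/L$ and $|h(x)|\le(1+|x-y|/L)^2|h(y)|$ for real $x,y$. So Lemma \ref{key} applies. Since $\re m\ge|m|\cos(\pi\beta/2)$ and $\cos(\pi\beta/2)>\kappa$, it yields
\[
 \int|m|f^2\le C\int|m|f^*|Sf|+\frac CL\int|m|f^2 .
\]
Fix $L$ so large that the last term can be absorbed. We have $|h|\ge\re h\ge cH$, because $H$ varies by a bounded factor on unit intervals. Thus $|m|\ge c(f^*)^{q-2}$. By M.~Riesz's theorem, $\|m\|_{q/(q-2)}=\|h\|_r^\beta\le C\|f^*\|_q^{q-2}$. Now \eqref{young} and H\"older's inequality give
\[
 \|f^*\|_q^q\le C\int|m|f^2\le C\|f^*\|_q^{q-1}\|Sf\|_q .
\]
Since $|f|\le Cf^*$, this completes the proof.
\end{proof}

\section{Convergence of the expansion}\label{conv}

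For $l\ge0$ let
\[
 \Omega_l=\{\lambda:\pi2^{-l-1}<\pi-|\lambda|\le\pi2^{-l}\},\qquad a_l=2^{l\gamma}\Delta(\pi2^{-l})^{1/2}.
\]

\begin{lemma}\label{max}
For every sampling system and every process, if $j\ge2$ and $2^j\ge2|t|$, then
\[
 \Big\|\sup_{2^j\le T<2^{j+1}}|X(t)-X_T(t)|\Big\|_E\le C\sum_{l=0}^j2^{-(j-l)\alpha/2}a_l .
\]
\end{lemma}

\begin{proof}
Translate $t$ to $0$ and write $c_n=r_n(0)$. We have to estimate
\[
 e_I(X)=X(0)-\sum_{t_n\in I}c_n\langle X,u_n\rangle
\]
for finitely many intervals $I\ni0$ whose endpoints have modulus in $[2^{j-1},2^{j+2}]$. Write $X=Z+\sum_{l<j}Y_l$, where $Y_l(x)=\int_{\Omega_l}e^{ix\lambda}dy(\lambda)$. The variance of $Z$ is $\Delta(\pi2^{-j})$, so $\|\sup_I|e_I(Z)|\|_E\le Ca_j$ by \eqref{taileq}.

Let $Y=Y_l$ and $\sigma^2=F(\Omega_l)$. Fix a Schwartz function $\theta$ with $\int\theta=1$ and $\supp\hat\theta\subset[-1,1]$. Let $b$ be the convolution of the indicator $\chi_I$ with $2^{-l}\theta(2^{-l}\cdot)$. For $\lambda\in\Omega_l$ the function $b(x)e^{ix\lambda}$ lies in $PW_\pi$. Its expansion \eqref{ase} at $0$ converges absolutely and uniformly in $\lambda$. Integration against $dy$ gives $b(0)Y(0)=\sum c_n\langle bY,u_n\rangle$. Hence, almost surely,
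\begin{equation}\label{local}
 e_I(Y)=(1-b(0))Y(0)+\sum_nc_n\big\langle(b-\chi_I(t_n))Y,u_n\big\rangle .
\end{equation}
The decay of $\theta$ implies
\[
 |b(x)-\chi_I(x')|\le C\big(1+2^{-l}\operatorname{dist}(x',\partial I)\big)^{-2},\qquad|x-x'|\le\delta/2 .
\]
Put $y_n=\langle|Y|,u_n\rangle$, so that $\|y_n\|_E\le\sigma$. The first term of \eqref{local} and the terms with $|t_n|\le2^{j-2}$ are together bounded, independently of $I$, by
\[
 C4^{l-j}\Big(|Y(0)|+\sum_{|t_n|\le2^{j-2}}|c_n|y_n\Big).
\]
This variable has norm at most $C4^{l-j}2^{j\gamma}\sigma$.

For the other terms, partition $\mathbb R$ into intervals $J$ of length $2^l$. Let $V_J$ be the sum of $|c_n|y_n$ over the $t_n\in J$ with $|t_n|>2^{j-2}$. These terms of \eqref{local} are together at most $C\sup_JV_J$, for every $I$. By Cauchy--Schwarz and \eqref{taileq},
\[
 E\sup_JV_J^2\le\sum_JEV_J^2\le C\sigma^22^l\sum_{|t_n|>2^{j-2}}\frac{c_n^2}{w_n}\le C\sigma^22^{l-j}4^{j\gamma}.
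\]
So $\|\sup_I|e_I(Y_l)|\|_E\le C2^{(l-j)/2}2^{j\gamma}\sigma\le C2^{-(j-l)\alpha/2}a_l$. Summing over $l$ proves the lemma.
\end{proof}

\begin{theorem}\label{suff}
Consider any sampling system and any process. If
\begin{equation}\label{ms}
 \Delta(s)=o(s^{2\gamma})\qquad(s\to0),
\end{equation}
then the ASE converges in mean square, uniformly for $t$ in compact sets. If
\begin{equation}\label{as}
 \int_{[-\pi,\pi]}(\pi-|\lambda|)^{-2\gamma}dF(\lambda)<\infty,
\end{equation}
then it also converges almost surely at each $t$.
\end{theorem}

\begin{proof}
Condition \eqref{ms} says that $a_l\to0$, and \eqref{as} says that $\sum a_l^2<\infty$. Convolution with a summable sequence preserves both properties. So the maximal errors in Lemma \ref{max} tend to $0$ in norm in the first case. In the second case the sum of their squares has finite expectation, and they tend to $0$ almost surely.
\end{proof}

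\section{Oversampled local averages with divergent expansions}\label{example}

The next theorem shows that Theorems \ref{tail}, \ref{Lq} and \ref{suff} are sharp for every ratio $B/A>1$, however dense the samples are. Since $t_{-n}=-t_n$ in it, the sums $X_T$ are exactly the sums over $|n|\le N$ used in \cite{FK}.

\begin{theorem}\label{main}
Let $0<\gamma<1/2$, let $\delta>0$ be sufficiently small, and let $u=\delta^{-1}\chi_{[-\delta/2,\delta/2]}$. There is a sequence with $t_{-n}=-t_n$ and
\[
 0<\inf_n(t_{n+1}-t_n)\le\sup_n(t_{n+1}-t_n)\le\delta
\]
such that the $u_n=u(\cdot-t_n)$ form an unweighted sampling system with $(B-A)/(B+A)=\sin\pi\gamma$. Moreover, there is a discrete set $\mathcal Z\not\ni0$ such that the following hold for all $t\in\mathbb R\setminus\mathcal Z$.
\begin{enumerate}
\item[(i)] If the ASE of a process converges in mean square at $t$, then \eqref{ms} holds.
\item[(ii)] If $\Delta(s)\ne O(s^{2\gamma})$, then $\sup_TE|X_T(t)|^2=\infty$. If $X$ is also Gaussian, then $\sup_T|X_T(t)|=\infty$ almost surely.
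\item[(iii)] If $F$ violates \eqref{as}, then some process with spectral measure $F$ has $\sup_T|X_T(t)|=\infty$ almost surely.
\item[(iv)] Neither bound in \eqref{taileq} holds with $o$ in place of $O$. The operator $S^{-1}\mathcal P$ is unbounded on $L^q$ for each $q\in(1,\infty)$ outside the range of Theorem \ref{Lq}.
\end{enumerate}
\end{theorem}

The density of the points will oscillate at frequency $2\pi$, which couples the two band edges, and the oscillation will change sign at the origin. The first lemma replaces such a density by points without any error. In this section constants may depend on the system and on $t$.

\begin{lemma}\label{quad}
Let $W$ be even and continuous, with $0<\inf W\le\sup W<\infty$. For all large $M$ there is a sequence with $t_{-n}=-t_n$ and gaps between $1/(2M\sup W)$ and $2/(M\inf W)$ such that
\[
 \frac1M\sum_nG(t_n)=\int GW
\]
for all continuous $G\in L^1(\mathbb R)$ with $\supp\hat G\subset[-3\pi,3\pi]$.
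\end{lemma}

\begin{proof}
Take an even real Schwartz function $\Theta$ with $\hat\Theta=1$ on $[-3\pi,3\pi]$. Let $L=\|\Theta\|_1+\|\Theta'\|_1$ and assume $M\inf W>2L$. Let $\mathcal K$ be the set of odd real functions bounded by $L$ and with Lipschitz constant at most $L$. It is convex, and compact under locally uniform convergence. For $p\in\mathcal K$ put
\[
 N_p(x)=M\int_0^xW+p(x),\qquad s_p=N_p-\lfloor N_p\rfloor-\tfrac12 .
\]
The difference quotients of $N_p$ lie between $\frac12M\inf W$ and $2M\sup W$. Off the countable set $N_p^{-1}(\mathbb Z)$, the function $s_p$ is odd, and $s_{p_i}\to s_p$ pointwise when $p_i\to p$. Thus $p\mapsto\Theta*s_p$ maps $\mathcal K$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point $p$.

Put $t_n=N_p^{-1}(n)$. The sum of the unit masses at the $t_n$ is the distribution
\[
 (\lfloor N_p\rfloor)'=MW+(\Theta*s_p-s_p)' .
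\]
For $G$ as in the statement, $G$ vanishes at infinity, $G'\in L^1$, and $\Theta*G'=G'$. Integration by parts shows that the last term annihilates $G$.
\end{proof}

Let $\kappa=\sin\pi\gamma$, let $\tau(s)=\max(1-s,0)$, and define
\[
 b(x)=\frac2\pi\int_0^1\frac{\sin xs}s\,\tau(s)\,ds,\qquad\zeta(x)=i\kappa b(x)e^{2\pi ix},
\]
\[
 W=\frac{1-|\zeta|^2}{|1-\zeta|^2}=1+2\re\sum_{j\ge1}\zeta^j .
\]
The function $b$ is odd and $b'(x)=2(1-\cos x)/(\pi x^2)$, so $|b|\le1$. Hence $W$ satisfies the hypotheses of Lemma \ref{quad}. We take the resulting points $t_n$, with $M$ so large that the gaps are at most $\delta$.

For $j\ge2$ the spectrum of $\zeta^j$ lies in $[4\pi-2,\infty)$, and $4\pi-2>3\pi$. So in the quadrature formula $W$ may be replaced by $1-2\kappa b(x)\sin2\pi x$. For $G$ as in Lemma \ref{quad}, this gives
\begin{equation}\label{formula}
 \frac1M\sum_nG(t_n)=\hat G(0)-\frac\kappa\pi\sum_\pm\int_0^1\big[\hat G(\pm(2\pi-s))-\hat G(\pm(2\pi+s))\big]\frac{\tau(s)}s\,ds .
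\end{equation}
The integral is understood as improper at $0$. The interchange of integrals is justified because $\int_\epsilon^1s^{-1}\tau(s)\sin(xs)\,ds$ is bounded uniformly in $x$ and $\epsilon$.

For $f\in PW_\pi$ define $f_\pm\in L^2(0,\pi)$ by $f_\pm(x)=\hat f(\pm(\pi-x))$. Taking $G=f\bar g$ in \eqref{formula}, with $f,g\in PW_\pi$, we get
\begin{equation}\label{form}
 \frac1M\sum_nf(t_n)\overline{g(t_n)}=\frac1{2\pi}\sum_\pm\langle f_\pm-\kappa\Gamma f_\mp,\,g_\pm\rangle_{L^2(0,\pi)},
\end{equation}
where
\[
 \Gamma h(x)=\frac1\pi\int_0^\pi\frac{\tau(x+y)}{x+y}h(y)\,dy .
\]
Since $\tau(x+y)\le\tau(x)\tau(y)$, Hilbert's inequality gives $|\langle\Gamma h_1,h_2\rangle|\le\|\tau h_1\|_2\|\tau h_2\|_2$. In particular $\|\Gamma\|\le1$. Put $U(x)=\hat u(\pi-x)$. For $\delta\le1$ this function increases on $[0,\pi]$ and takes values in $[2/\pi,1]$.

\begin{lemma}\label{bounds}
For small $\delta$, \eqref{frame} holds with $w_n=1$, $A=(1-\kappa)MU(0)^2$ and $B=(1+\kappa)MU(0)^2$.
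\end{lemma}

\begin{proof}
We have $\langle f,u_n\rangle=(u*f)(t_n)$ and $(u*f)_\pm=Uf_\pm$. By \eqref{form}, $\sum|\langle f,u_n\rangle|^2$ lies between the two numbers
\[
 \frac M{2\pi}\int_0^\pi(1\pm\kappa\tau^2)U^2\,(|f_+|^2+|f_-|^2).
\]
The lower bound follows at once. With $y=\min(x,1)$ we have $\tau(x)^2\le1-y$ and $U(x)^2\le(1+C_0\delta^2y)U(0)^2$, where $C_0$ is absolute. Hence $(1+\kappa\tau^2)U^2\le(1+\kappa)U(0)^2$ as soon as $2C_0\delta^2\le\kappa$.
\end{proof}

Let $k=M\,u*K_t$, so that $r_n(t)=k(t_n)/M$. By \eqref{form}, the equation $SK_t=\sinc(\cdot-t)$ reads $U(k_\pm-\kappa\Gamma k_\mp)=e^{\mp it(\pi-x)}$. Therefore $h_t=(k_++k_-)/2$ solves
\begin{equation}\label{inteq}
 h_t-\kappa\Gamma h_t=v_t,\qquad v_t(x)=\cos(t(\pi-x))/U(x).
\end{equation}

\begin{lemma}\label{sing}
There is an entire function $\ell$ with $\ell(0)\ne0$ such that, for each real $t$, the function $x^\gamma h_t(x)$ is bounded on $(0,\pi)$ and tends to $\ell(t)$ as $x\to0$.
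\end{lemma}

\begin{proof}
For $v\in C[0,\pi]$ let $h=(I-\kappa\Gamma)^{-1}v$, extended by zero to $(0,\infty)$. Let $\Gamma_0$ be Carleman's operator on $L^2(0,\infty)$, with kernel $1/(\pi(x+y))$, and put $e=h-\kappa\Gamma_0h$. The kernels of $\Gamma$ and $\Gamma_0$ differ by a bounded function on $(0,\pi)^2$, and $\|h\|_1\le C\|v\|_\infty$. Hence $|e(x)|\le C\|v\|_\infty/(1+x)$.

The Mellin transform on $\re z=1/2$ turns $\Gamma_0$ into multiplication by $1/\sin\pi z$. Put
\[
 \mathcal R(x)=c_\gamma\frac{x^{-\gamma}-x^{1+\gamma}}{1-x^2},\qquad c_\gamma=\frac{\tan\pi\gamma}\pi .
\]
The formula $\mathrm{p.v.}\int_0^\infty x^{z-1}(1-x^2)^{-1}dx=\frac\pi2\cot\frac{\pi z}2$, valid for $0<\re z<2$, gives
\[
 \int_0^\infty\mathcal R(x)x^{z-1}dx=\frac\kappa{\sin\pi z-\kappa},\qquad\gamma<\re z<1-\gamma .
\]
Consequently
\begin{equation}\label{resolvent}
 h(x)=e(x)+\int_0^\infty\mathcal R(x/y)e(y)\frac{dy}y .
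\end{equation}
Now $0<x^\gamma\mathcal R(x)\le c_\gamma$, and $x^\gamma\mathcal R(x)\to c_\gamma$ as $x\to0$. So $x^\gamma h(x)$ is bounded, and by dominated convergence it tends to
\[
 \Lambda(v)=c_\gamma\int_0^\infty e(y)y^{\gamma-1}dy .
\]
This is a bounded linear functional of $v$. Thus $\ell(t)=\Lambda(v_t)$ is entire.

Suppose that $\ell(0)=0$. For $v=v_0$ we may then replace $\mathcal R(x)$ in \eqref{resolvent} by $\mathcal R(x)-c_\gamma x^{-\gamma}$. This function is $O(\min(x^{1+\gamma},x^{-\gamma}))$, so it is integrable against $dx/x$, and $h_0$ is bounded. But $v_0\ge1$ and $\Gamma$ has a nonnegative kernel. The Neumann series therefore gives $h_0\ge\kappa\Gamma1$, which is unbounded near $0$. This is a contradiction.
\end{proof}

Let $\mathcal Z$ be the set of real zeros of $\ell$. Fix an even real Schwartz function $\phi$ with $\phi(0)=1$, $\hat\phi\ge0$ and $\supp\hat\phi\subset[-1,1]$. For $T\ge1$ put
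\[
 \Sigma_T(\lambda)=\sum_n\phi(t_n/T)\,r_n(t)\cos\lambda t_n .
\]

\begin{lemma}\label{peak}
If $t\notin\mathcal Z$, there is $c>0$ such that $|\Sigma_T(\lambda)|\ge cT^\gamma$ for all large $T$ and $0\le\pi-|\lambda|\le c/T$.
\end{lemma}

\begin{proof}
Let $g(x)=\frac12(k(x)+k(-x))\phi(x/T)$. By the symmetry of the points and by \eqref{formula} with $G(x)=g(x)\cos\pi x$,
\[
 \Sigma_T(\pi)=\hat g(\pi)-\frac\kappa\pi\int_0^1\big[\hat g(\pi-s)-\hat g(\pi+s)\big]\frac{\tau(s)}s\,ds .
\]
For $|y|\le T$ we have
\[
 H_T(y):=T^{-\gamma}\hat g(\pi-y/T)=\frac1{2\pi}\int_0^\infty T^{-\gamma}h_t(x/T)\hat\phi(x-y)\,dx .
\]
By Lemma \ref{sing}, $|H_T(y)|+|H_T'(y)|\le C(1+|y|)^{-\gamma}$, and $H_T(y)\to\ell(t)H(y)$, where
\[
 H(y)=\frac1{2\pi}\int_{z>-y}(z+y)^{-\gamma}\hat\phi(z)\,dz,\qquad H(0)>0 .
\]
Dominated convergence gives
\[
 T^{-\gamma}\Sigma_T(\pi)\to\ell(t)\Big(H(0)-\frac\kappa\pi\int_0^\infty\frac{H(y)-H(-y)}y\,dy\Big).
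\]
Insert the definition of $H$ and integrate first in $y$. By homogeneity the inner integral of the absolute value is $O(|z|^{-\gamma})$, so Fubini's theorem applies. The inner integral equals
\[
 \mathrm{p.v.}\int_0^\infty\frac{x^{-\gamma}}{x-z}\,dx=
 \begin{cases}\pi z^{-\gamma}\cot\pi\gamma,&z>0,\\ \pi|z|^{-\gamma}/\sin\pi\gamma,&z<0.\end{cases}
\]
Since $\hat\phi$ is even and $\kappa=\sin\pi\gamma$, we find
\[
 T^{-\gamma}\Sigma_T(\pi)\to-\ell(t)H(0)\cos\pi\gamma\ne0 .
\]
Finally, $\Sigma_T$ is even, and $|\Sigma_T'|\le\sum|t_n\phi(t_n/T)r_n(t)|\le CT^{1+\gamma}$ by \eqref{taileq}. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The system has been constructed, and Lemma \ref{bounds} gives its bounds. Let $t\notin\mathcal Z$ and $\varepsilon(T)=\|X(t)-X_T(t)\|_E$. This function is bounded on bounded sets, and it is $O(T^\gamma)$. We have
\begin{multline*}
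 \int_0^\infty\phi'(x)\big(X(t)-X_{xT}(t)\big)dx=\sum_n\phi(t_n/T)r_n(t)\langle X,u_n\rangle-X(t)\\
 =\int\Big(\hat u(\lambda)\sum_n\phi(t_n/T)r_n(t)e^{i\lambda t_n}-e^{i\lambda t}\Big)dy(\lambda).
\end{multline*}
The last integrand has modulus at least $U(0)|\Sigma_T(\lambda)|-1$. By Lemma \ref{peak} there is $c>0$ such that, for large $T$,
\begin{equation}\label{lower}
 \int_0^\infty|\phi'(x)|\,\varepsilon(xT)\,dx\ge cT^\gamma\Delta(c/T)^{1/2}.
\end{equation}

(i) If $\varepsilon(T)\to0$, the left side of \eqref{lower} tends to $0$. This gives \eqref{ms}.

(ii) If $\varepsilon$ is bounded, \eqref{lower} gives $\Delta(s)=O(s^{2\gamma})$. This proves the first assertion. If the $X_T(t)$ are Gaussian with unbounded variances, then for every $K$
\[
 P\big(\sup_T|X_T(t)|\le K\big)\le\inf_TP\big(|X_T(t)|\le K\big)=0 .
\]

(iii) If $F$ has an atom at $\pi$ or $-\pi$, apply (ii). Otherwise the numbers $b_l=4^{l\gamma}F(\Omega_l)$ have infinite sum. Discard the indices with $b_l=0$ and put $p_l=b_l/\sum_{i\le l}b_i$. By the Abel--Dini theorem, $\sum p_l=\infty$. Let $\xi_l$ be independent Bernoulli variables with means $p_l$. Conditionally on them, let $X$ be a centered stationary Gaussian process with spectral measure
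\[
 F^\xi=\sum_l\xi_lp_l^{-1}F|_{\Omega_l}.
\]
Since $EF^\xi=F$, the measure $F^\xi$ is almost surely finite, and $X$ is a process with spectral measure $F$. Almost surely $\xi_l=1$ infinitely often. Along those indices $4^{l\gamma}F^\xi(\Omega_l)=\sum_{i\le l}b_i\to\infty$. Now apply (ii) conditionally on $(\xi_l)$.

(iv) If the first bound in \eqref{taileq} held with $o$, so would the second, by the proof of Theorem \ref{tail}. That would give $\Sigma_T(\pi)=o(T^\gamma)$, contrary to Lemma \ref{peak}. Next let $1<q\le1/(1-\gamma)$. By Lemma \ref{sing}, $\hat K_0\notin L^{1/\gamma}$. The Hausdorff--Young inequality then shows that $K_0=S^{-1}\sinc\notin L^q$, although $\sinc\in L^q$. The case $q\ge1/\gamma$ follows by duality.
\end{proof}

\section{Error estimation}\label{error}

We now return to hypotheses on the autocovariance and the spectral density. We begin with the truncation error under \eqref{decay}.

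\begin{theorem}\label{rate}
Let $0<\eta<1$. For every sampling system and every process satisfying \eqref{decay},
\begin{equation}\label{rateeq}
 E|X(t)-X_T(t)|^2=O(T^{2\gamma-\eta}),
\end{equation}
uniformly for $t$ in compact sets. If $\eta>2\gamma$, the ASE also converges almost surely at each $t$.

Conversely, take the system of Theorem \ref{main}, a point $t\notin\mathcal Z$, and a Gaussian process with spectral density $(\pi^2-\lambda^2)^{\eta-1}$. This process satisfies \eqref{decay}, and \eqref{rateeq} fails with $o$ in place of $O$. If $\eta<2\gamma$, its partial sums at $t$ are unbounded, both in mean square and almost surely.
\end{theorem}

\begin{proof}
Integrating Fej\'er kernels centered at $\pm\pi$ against $F$ gives
\[
 \Delta(s)\le Cs\int_{-1/s}^{1/s}|R_X|=O(s^\eta).
\]
So $a_l=O(2^{l(\gamma-\eta/2)})$, and Lemma \ref{max} gives \eqref{rateeq}. If $\eta>2\gamma$, then $\sum a_l^2<\infty$ and \eqref{as} holds.

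For the stated density, $R_X(t)$ is a constant multiple of $|t|^{1/2-\eta}J_{\eta-1/2}(\pi|t|)$, where $J_\nu$ is the Bessel function. This gives \eqref{decay}. Moreover $\Delta(s)\ge cs^\eta$. Put $a=\gamma-\eta/2\in(-1/2,1/2)$ and suppose that $\varepsilon(T)=o(T^a)$. Then $T^{-a}\varepsilon(xT)\le C(1+x^a)$ for $T\ge1$. By dominated convergence the left side of \eqref{lower} is $o(T^a)$, while the right side is at least $cT^a$. This is impossible. The last assertion is Theorem \ref{main}(ii).
\end{proof}

If $1/2<\eta<2\gamma<1$ and $\delta<1/(\sqrt2\pi)$, this process has $R_X\in PW_\pi$, the system satisfies \eqref{avg} and \eqref{gap}, and $\{r_n\}$ is a frame satisfying \eqref{ase}. This is the counterexample to \cite[Theorem 3.1]{FK}.

\begin{theorem}\label{Lp}
Fix $1<p<\infty$ and a ratio $B/A>1$. Consider all sampling systems with this ratio and all processes with a spectral density in $L^p$. The ASE converges in mean square at each $t$ for all of them if and only if $2\gamma\le1-1/p$. It converges almost surely at each $t$ for all of them if and only if $2\gamma<1-1/p$. For $p=2$ these conditions are $B/A\le3+2\sqrt2$ and $B/A<3+2\sqrt2$.
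\end{theorem}

\begin{proof}
H\"older's inequality gives $\Delta(s)=o(s^{1-1/p})$, and it gives \eqref{as} when $2\gamma<1-1/p$. So sufficiency follows from Theorem \ref{suff}. With $s=\pi-|\lambda|$, the density $s^{-1/p}/\log(2\pi/s)$ lies in $L^p$. It violates \eqref{ms} when $2\gamma>1-1/p$, and it violates \eqref{as} when $2\gamma\ge1-1/p$. So necessity follows from Theorem \ref{main}. Finally, $\gamma=1/4$ means $\kappa=1/\sqrt2$, that is, $B/A=3+2\sqrt2$.
\end{proof}

Under \eqref{gap} the ratio $B/A$ can always be brought below this threshold. We use a variant of the adaptive weights of Feichtinger and Gr\"ochenig \cite{FG}.

\begin{proposition}
Assume \eqref{avg} and \eqref{gap}, with $t_n\to\pm\infty$ but with no separation hypothesis. There are weights $w_n>0$ for which \eqref{frame} holds with $B/A<5$. For every process with $R_X\in PW_\pi$, the corresponding ASE converges at each $t$ in mean square and almost surely.
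\end{proposition}

\begin{proof}
The barycenters $x_n=\int xu_n(x)dx$ form a locally finite set with gaps at most $2\delta$. Let $w_n$ be the weights of the trapezoidal rule on this set, shared equally among coinciding points. For $f\in PW_\pi$ and $G=|f|^2$, the error of the rule is $\int G''V$, where the Peano kernel satisfies $0\le V\le\delta^2/2$. Since $\int G''=0$ and $\|G''\|_1\le4\pi^2\|f\|_2^2$,
\[
 \Big|\sum_nw_n|f(x_n)|^2-\|f\|_2^2\Big|\le\frac{\delta^2}4\|G''\|_1\le\frac12\|f\|_2^2 .
\]
The first central moment of $u_n$ vanishes, and for $j\ge2$ the $j$th has modulus at most $\delta^j/4$. Expand $f$ at $x_n$ and apply the last inequality to each $f^{(j)}$, using $\|f^{(j)}\|_2\le\pi^j\|f\|_2$. We get
\[
 \Big(\sum_nw_n|\langle f,u_n\rangle-f(x_n)|^2\Big)^{1/2}\le\sqrt{3/2}\,\epsilon\|f\|_2,\qquad
 \epsilon=\frac{e^{\pi\delta}-1-\pi\delta}4<0.081 .
\]
So \eqref{frame} holds with $\sqrt{B/A}=(1+\epsilon)/(3^{-1/2}-\epsilon)<2.2$. As $2.2^2<5<3+2\sqrt2$, Theorem \ref{Lp} applies.
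\end{proof}

\end{document}
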